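\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,listings,enumitem,times}
\usepackage{hyperref}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\var}[1]{\texttt{#1}}
\newcommand{\alloc}{\texttt{allocate}}
\newcommand{\myfree}{\texttt{free}}
\newcommand{\Put}{\texttt{put}}
\newcommand{\Get}{\texttt{get}}
\setlist{itemsep=1pt,topsep=3pt}
\title{Fixed-Size Allocation and Free from CAS in\\
Constant Worst-Case Time with $\Theta(p\log p)$ Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a deterministic constant-time allocator must waste when $p$ asynchronous processes share a pool of $m$ equal blocks using read, write, and CAS. For blocks of at least two words, we give a linearizable allocator with $O(1)$ worst-case time per operation that allows $m-O(p\log p)$ blocks to be live and uses $O(p\log p)$ pointer-width words of metadata. The previous bound, due to Blelloch and Wei, was $\Theta(p^2)$ for both overheads. We also prove that a deterministic allocator from these instructions that takes worst-case time $T$ and allows $m-H\ge p$ live blocks must have $(H/p+2)\,T=\Omega(\log p)$, even with unbounded words and unlimited metadata. At constant time, $\Theta(p\log p)$ unusable blocks are therefore necessary and sufficient.
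\end{abstract}

\section{Introduction}

A concurrent linked structure can promise no better running time than the allocator that supplies its nodes. We study the basic version of that allocator, in which $p$ asynchronous processes share $m$ blocks of one size. A block is \emph{live} from the time \alloc{} hands it out until it is passed to \myfree{}, and \emph{available} at all other times. Only available blocks may be handed out, and only live blocks may be freed.

Fast allocators keep some available blocks where only one process can reach them, so they cannot let all $m$ blocks be live together. An allocator has \emph{slack} $H$ if it works whenever at most $m-H$ blocks are live or being allocated. Blelloch and Wei~\cite{bw-alloc} obtained constant worst-case time with slack $\Theta(p^2)$ and $\Theta(p^2)$ words of metadata. We know of no later improvement. We reduce both quantities and keep the other guarantees of their theorem.

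\begin{result}[Fixed-Size Allocate/Free]\label{res:alloc}
For $p\ge2$ processes and $m$ blocks of $k\ge2$ words each, there is a deterministic linearizable implementation of \alloc{} and \myfree{} in which
\begin{enumerate}
\item a reference to a block is its address,
\item every operation takes $O(1)$ time in the worst case,
\item up to $m-O(p\log p)$ blocks may be live,
\item the metadata occupies $O(p\log p)$ words, and
\item the only atomic instructions are pointer-width read, write, and CAS.
\end{enumerate}
\end{result}

As in~\cite{bw-alloc}, the bounds count local instructions and local variables, no sequence numbers grow without bound, and no bits are packed into pointers. Also as in that work, a delayed process may read a block that has become live. It discards the value, and the allocator never writes to a live block.

The slack in Result~\ref{res:alloc} is optimal up to a constant factor.

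\begin{result}[Lower Bound]\label{res:lower}
Suppose a deterministic allocator for $p\ge2$ processes uses read, write, and CAS, and has worst-case time $T$ and slack $H$ on a pool of $m\ge H+p$ blocks. Then
\[ (H/p+2)\,T>\log_6 p . \]
This holds for any word size and any amount of metadata, even if \myfree{} is never called.
\end{result}

Thus constant time forces slack $\Omega(p\log p)$, and slack $O(p)$ forces time $\Omega(\log p)$. The tradeoff between these extremes is also attained, if the metadata may grow with $m$.

\begin{result}[Tradeoff]\label{res:trade}
In the setting of Result~\ref{res:alloc}, for every $1\le T\le\log p$ there is an allocator with worst-case time $O(T)$, slack $O((p\log p)/T)$, and $O(p\log p+mT/\log p)$ words of metadata.
\end{result}

The outer design of our algorithm is that of~\cite{bw-alloc}. Each process serves requests from a private pool and exchanges batches of blocks with a shared pool. An exchange is spread over many requests, and the shared pool builds its nodes from blocks in the private pools. A batch must last for as long as an exchange takes, so the task is to build a shared pool with $O(\log p)$ worst-case time that does its own memory management within an $O(p\log p)$ budget.

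Our shared pool combines requests along a binary tree, and it has three ingredients. First, each vertex runs a sequential program that any of the $n$ processes below it can advance in constant time. The program's state includes one collector for its old states, shared by all $n$ processes, which keeps the space at $O(n)$. Second, batches moving up the tree are linked into trees of their own. Each link takes constant time, and heavy parts stay near the top, so the depths telescope to $O(\log p)$. Third, processes take batches from these trees in parallel and dismantle the trees as they leave. A stalled process then holds up only one batch and one path.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:related} discusses earlier work and the techniques we borrow. Section~\ref{sec:alloc} proves Results~\ref{res:alloc} and~\ref{res:trade}, and Section~\ref{sec:lower} proves Result~\ref{res:lower}.

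\section{Model}\label{sec:model}

There are $p$ processes, which run at arbitrary speeds and may crash. They share words that support read, write, and CAS. The instruction $\var{CAS}(a,x,y)$ \emph{succeeds} if word $a$ holds $x$, in which case it stores $y$ there. Otherwise it \emph{fails} and changes nothing. It reports which case occurred. A word can hold the address of any word of the blocks or the metadata. The integers our algorithm stores are $O(p)$, so they fit as well, after padding the metadata by $O(p)$ words if necessary. Logarithms are base 2 unless marked otherwise.

An execution is \emph{linearizable}~\cite{hw} if every completed operation, and possibly some pending ones, can be assigned an instant within its duration so that the resulting sequence is legal. The user may free a block only after an \alloc{} has returned it, and only once for each such return.

The \emph{load} at a given moment is the number of \alloc{} operations invoked so far minus the number of \myfree{} operations completed. It exceeds the number of live blocks by at most $p$. An allocator has \emph{time} $T$ and \emph{slack} $H$ if every execution whose load never exceeds $m-H$ is linearizable and, in such executions, each operation returns within $T$ instructions of its caller. In particular, the allocator is wait-free on these executions. \emph{Metadata} means all shared and local words outside the blocks. Initialization takes place before the execution and is not charged to any operation.

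\section{Related Work}\label{sec:related}

\subsection{Concurrent Allocators}

Per-process pools backed by a global one are standard in lock-based and lock-free allocators~\cite{hoard,michael-alloc}. The tagging operations of Aghazadeh and Woelfel~\cite{aw} give constant-time allocation, but in $\Omega(mp^3)$ space, as noted in~\cite{bw-alloc}.

The closest work is that of Blelloch and Wei~\cite{bw-alloc}. Their shared pool is the P-SIM stack~\cite{psim}, whose $O(p)$ running time leads to batches of $\Theta(p)$ blocks. Its state records take $\Theta(p^2)$ words, as does the LL/SC implementation beneath it~\cite{bw-llsc}. Bencivenga, Habashi, and Woelfel~\cite{bhw} recently removed the quadratic term for collections of LL/SC objects, using randomization, fetch-and-add, and tagged words. None of these is available in our model, so we work with CAS directly. Besides the outer design, we take from~\cite{bw-alloc} the practice of reading a possibly recycled block and validating afterwards.

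\subsection{Shared Pools}

Passing requests cooperatively up a binary tree goes back to Afek, Dauber, and Touitou~\cite{adt}, and computing a request's rank from offsets is the idea behind combining trees~\cite{gvw}. Ellen and Woelfel~\cite{ew} use a tree to implement fetch-and-increment in $O(\log p)$ steps. Naderibeni and Ruppert~\cite{nr} obtain a queue with $O(\log p)$-step enqueues and $O(\log^2p+\log q)$-step dequeues, where $q$ is the queue's length. Their bounded-space version has amortized bounds and assumes a garbage collector, so it cannot serve as our shared pool.

Joint execution of sequential code by helpers is due to Herlihy~\cite{herlihy} and Barnes~\cite{barnes}. We protect records with hazard pointers~\cite{hp}, and scan the announcements incrementally as in~\cite{am,bw-llsc}. Our trees of batches use the redundant counters of Clancy and Knuth~\cite{ck}, in the representation of Kaplan and Tarjan~\cite{kt}. Brodal, Makris, and Tsichlas~\cite{bmt} already achieved constant-time joins with logarithmic searches in a purely functional structure. We give a direct construction for unordered sets, because we must account for every node that a join creates or discards.

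\subsection{Lower Bounds}

Jayanti~\cite{jayanti} proved $\Omega(\log p)$ time bounds for objects such as queues and counters. He schedules processes in rounds so that what each one knows grows by a constant factor per round. Section~\ref{sec:lower} uses this technique. An allocator can have constant-time operations, so we apply the technique to a sequence of allocations whose length is determined by the slack.

\section{Wait-free Allocation with $O(p\log p)$ Overhead}\label{sec:alloc}

By adding idle processes, we may assume $p=2^h$ with $h\ge1$. A \emph{batch} is a linked list of $\ell$ blocks, where $\ell=\Theta(\log p)$ is fixed later. Section~\ref{sec:shared} builds a shared pool of batches, and Section~\ref{sec:private} places the private pools in front of it.

\subsection{Shared Pool}\label{sec:shared}

The shared pool supports \Put{}, which deposits a batch, and \Get{}, which withdraws one. It \emph{holds} a batch from the invocation of the \Put{} until the response of the \Get{} that returns the batch. It never looks inside batches, so the constants below do not depend on $\ell$.

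The pool keeps track of its batches with \emph{nodes} of $O(1)$ words. A node is stored as a linked list of $O(1)$ blocks, each with a link and one word of data. This is where $k\ge2$ is needed. When stock is too low the pool may \emph{run dry}, an event defined in Section~\ref{sec:putget}.

\begin{result}[Shared Pool]\label{res:pool}
Suppose each process can take a block from its private pool, or add one to it, in $O(1)$ time whenever it needs to. There is a shared pool, using pointer-width read, write, and CAS and $O(p\log p)$ words of metadata, with the following properties up to the moment it runs dry.
\begin{enumerate}
\item\label{it:time} Each operation takes $O(\log p)$ time, and so takes or adds $O(\log p)$ blocks.
\item\label{it:safe} Each \Get{} returns the batch of a \Put{} that has already been invoked, and no \Put{} is matched to two \Get{}s.
\item\label{it:dry} At the moment it runs dry, the pool holds at most $4p$ batches and $O(p\log p)$ nodes.
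\end{enumerate}
The pool writes to a block only while that block belongs to one of its nodes.
\end{result}

\subsubsection{Servers}

A \emph{server} is a sequential program with $O(1)$ registers and $s$ \emph{cells} that only it writes. It is executed by a fixed set of $n$ processes, its \emph{helpers}. It proceeds in \emph{steps} of $O(1)$ instructions. A step may read cells, create nodes, and read or destroy nodes that the server owns. It ends with exactly one write to a cell of the server, a dummy cell if need be. A node is filled in when it is created. While a server owns it, nobody modifies it and nobody else destroys it.

\begin{lemma}\label{lem:server}
A server can be implemented in $O(n+s)$ words, with an $O(1)$-time procedure \var{attempt} for its helpers, so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Its steps take effect one after another, each exactly once.
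\item Any interval in which a helper performs $r+2$ attempts contains $r$ consecutive complete steps.
\item Any process or other server can read a cell in $O(1)$ time. The result is correct if the cell is not written during the read, and is arbitrary otherwise.
\end{enumerate}
\end{lemma}

The implementation, shown in Figure~\ref{fig:server}, uses $s+50n$ \emph{records} of metadata. The word $X$ points to the record of the latest step. That record contains the registers and a description of the step's write. The value of cell $a$ is read as \var{M[a]->val}. A write takes effect when the step's record replaces the record \var{old} in \var{M[a]}.

An attempt first completes the pending write. It then prepares the next step in a \emph{spare} record of its own and tries to install that record in $X$. A successful installation is a \emph{commit}. New nodes are built from the helper's private pool. If the attempt aborts, those blocks go back. If it commits, the helper receives the blocks of the nodes that the step destroyed.

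\begin{figure}[t]
\begin{lstlisting}
struct Rec {
  word regs[O(1)];                     // registers after the step
  int addr; word val; Rec* old;        // the write of the step
  Rec *D, *Q, *C, *target; int pos;    // state of the collector
  Rec* link; bool mark; };
shared Rec *X, *M[1..s], *Haz[1..2n];

void attempt(helper i) {               // check() is: if (X != x) abort
  x = X;       Haz[2i-1] = x;  check();
  o = x->old;  Haz[2i] = o;    check();
  // up to the final CAS, every shared read is followed by check()
  CAS(&M[x->addr], o, x);  @\label{ln:install}@
  if (x->target != null) x->target->mark = true;
  y = my spare record;
  run the next step from x->regs, filling in y->regs, y->addr, y->val;
  y->old = M[y->addr];
  prepare the next move of the collector in y;
  if (CAS(&X, x, y)) take the records and blocks that were released;
  else abort; }
\end{lstlisting}
\caption{Advancing a server}\label{fig:server}
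\end{figure}

The \emph{active} records are those in $M$, the record $x$ in $X$, and \var{x->old}. Every other record either lies in one of three linked stacks $D$, $Q$, $C$, whose tops are stored in $x$, or is held by a helper as its spare, as a \emph{dirty} record, or as a \emph{clean} record. Initially each cell has a record, $X$ points to one more with a dummy write and a null target, and each helper has a spare. The remaining records are in $C$.

Each commit performs one \emph{move} of a collector. The moves are grouped into \emph{phases}, and \var{pos} records progress through the first $2n$ moves of a phase. A move does the following.
\begin{enumerate}
\item It pops the helper's next spare from $C$.
\item It pushes the helper's clean records on $C$. It clears the marks of the helper's dirty records and pushes them on $D$.
\item It gives \var{x->old} to the helper as a dirty record.
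\item If it is move $j\le2n$ of its phase, it sets \var{y->target} to \var{Haz[j]}. Otherwise it sets \var{y->target} to null and pops $\min(2,|Q|)$ records from $Q$. These go to the helper, as dirty if marked and as clean if not. If $Q$ is then empty, the phase ends: $D$ becomes the new $Q$, and $D$ is reset to empty.
\end{enumerate}
Preparing a move takes $O(1)$ time and writes only to records the helper already holds. Records change hands only if the attempt commits.

\begin{proof}[Proof of Lemma~\ref{lem:server}]
We establish three claims by simultaneous induction on the length of the execution.

\emph{Claim 1. If an attempt announces a record $z$ in \var{Haz} and passes the next check, then $z$ does not become clean before the attempt ends.}
Suppose $z$ is active at that check. To become clean it must afterwards be pushed on $D$, move to $Q$, and stay there for the first $2n$ moves of a phase. One of these moves reads the announcement. The attempt that makes the following commit marks $z$ before it examines $Q$. Marks are cleared only on held records, so $z$ leaves $Q$ dirty. The same happens on every later pass.

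This argument applies to $z=x$, which is active at the first check. Only spares are committed, and a used record must become clean before it is a spare again. Hence $x$ cannot leave $X$ and return during the attempt. A later passed check, or a successful final CAS, therefore means that no commit has occurred since the first check. In particular, $o$ is active at the second check, and the argument applies to $z=o$.

\emph{Claim 2. For each commit, of a record $x$ say, exactly one execution of line~\ref{ln:install} on its behalf succeeds, and it does so before the next commit.}
The attempt that commits $x$ has already executed line~\ref{ln:install} for the preceding commit. By induction, $M$ has not changed since that attempt filled in \var{x->old}. So the first CAS on behalf of $x$ succeeds, and it comes no later than the one made by the next committing attempt. A later CAS on behalf of $x$ could succeed only if \var{x->old} had re-entered $M$. That requires the record to become clean and be committed again, which Claim~1 forbids.

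\emph{Claim 3. The stack $C$ is never empty.}
A helper holds at most four records, at most three of them dirty. Let $q_t$ be the size of $Q$ when phase $t$ starts, so $q_1=0$. Phase $t$ has at most $2n+q_t/2+1$ moves.

A record popped from $Q$ in phase $t$ had its mark cleared after phase $t-2$ ended, where phase $0$ ends when the execution starts. From then to the end of phase $t$, marks come from two sources. The attempts already under way when phase $t-2$ ended set at most $n$ marks. All other attempts mark targets of phases $t-1$ and $t$, of which there are at most $4n$. So at most $5n$ records leave $Q$ dirty in phase $t$.

A record pushed on $D$ in phase $t$ was dirty when the phase began or became dirty during it. The number of such pushes is therefore at most
\[ 3n+(2n+q_t/2+1)+5n\le 11n+q_t/2 . \]
By induction, $|D|$ and $|Q|$ never exceed $22n$. There are $s+1$ active records and at most $4n$ held ones, which leaves at least $2n-1$ in $C$.

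We now prove the lemma. After line~\ref{ln:install}, and until the next commit, the server's registers, cells, and nodes and the collector's stacks do not change. An attempt uses a value only after a subsequent check has passed. Until it aborts, it is therefore following a step that the server could take from its current state. In particular, it may read a recycled block but never uses the result. The committed steps form one sequential run, since each reads after the write of its predecessor. This gives (a).

Every attempt contains a commit, its own or the one that made it abort. Among $r+2$ consecutive commits, the middle $r$ belong to steps that read after the first commit and write before the last. This gives (b). Finally, \var{M[a]} always points to a record, and the \var{val} field of an active record does not change. This gives (c).
\end{proof}

\subsubsection{Bundles}

A \emph{bundle} is a tree of nodes in which every leaf points to a batch. Its \emph{weight} $w(\cdot)$ is its number of leaves, and it is passed around as a root pointer together with its weight. An internal node has at most five children and stores their addresses and weights. It also has a field \var{done}, initially $0$, which is used only in Section~\ref{sec:putget}.

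A server may have to merge many bundles of very different weights before its parent accepts the result. It does so with the following sequential structure.

\begin{lemma}\label{lem:acc}
There is an \emph{accumulator} with operations \var{insert} and \var{close} that take $O(1)$ worst-case time, modify no existing node, and destroy only nodes that the accumulator created. Suppose $t\ge1$ bundles of total weight $W$ have been inserted. Then \var{close} empties the accumulator and returns one bundle, made of those bundles and all surviving nodes that were created for them. It has $W$ leaves and $O(t-1)$ additional nodes. The root of each inserted bundle $z$ has depth at most $7+4\log(W/w(z))$.
\end{lemma}

\begin{proof}
We first build a \emph{counter} with threshold $\theta$, which is a positive integer or $\infty$. It has levels $0,1,\dots$, each created when first used. Level $i$ has $d_i\in\{0,1,2\}$ \emph{loose} bundles and a possibly empty \emph{shelf}, which is itself a counter with threshold $\infty$. To \emph{deposit} $z$ at level $i$, insert it into the shelf if $w(z)\ge\theta/2^i$, and make it loose otherwise. A counter with threshold $\infty$ never uses its shelves, so the recursion has depth one.

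To insert $z$ into a counter, deposit it at level $0$. Then find the first digit $d_i$ different from $1$, treating missing levels as $0$. If it is $2$, perform a \emph{carry}: remove the two loose bundles of level $i$, join them under a new node, and deposit the result at level $i+1$.

\emph{Digits.} Between insertions, the digit sequence with its $1$s deleted has a $0$ immediately before each $2$. To see that this is preserved, note that it implies $d_0\le1$. After the deposit at level $0$, the only possible violation is that the reduced sequence begins $2,0$. The carry changes this prefix to $0,0$ if the new bundle is shelved. Otherwise it changes the prefix to $0$ or to $0,2,0$, according as $d_{i+1}$ was $0$ or $1$. Each case restores the invariant, and no digit exceeds $2$.

\emph{Representation.} Divide the levels into \emph{runs}, starting one at level $0$ and one at each level whose digit is not $1$. Each level is a node, which stores $\lceil\theta/2^i\rceil$. Its children are those of the following that exist: its loose bundles, its shelf, the next level of its run, and, if it starts a run, the first level of the next run. This is a tree rooted at level $0$, and level $i$ has depth at most $i$.

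A carry occurs at level $0$ or at the first level of the second run. That level $i$ starts a run both before and after the carry, so level $i+1$ is its child. The runs change only if level $i+1$ begins or ceases to start one, and then a next-run pointer passes between levels $i$ and $i+1$. It therefore suffices to replace the nodes of levels $0$, $i$, and $i+1$ and to perform at most two shelf insertions. The replaced levels include all their ancestors, so all weights remain correct. An insertion thus takes $O(1)$ time.

Every level has a batch below it. This is clear if its digit is nonzero. The last level has a loose bundle or a nonempty shelf, and a level with digit $0$ is an ancestor of all later levels. So a nonempty counter is a bundle.

\emph{Depth in a counter.} A bundle deposited at level $i$ is a perfect binary tree of height $i$ over $2^i$ inserted bundles. In a counter with threshold $\infty$ and $u$ insertions, each inserted bundle therefore has depth at most $2\log u+1$.

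Now let $\theta$ be finite and suppose the counter's total weight is less than $\theta$. Shelf $i$ then has fewer than $2^i$ entries. An inserted bundle $z$ that lies at level $i$, within a loose bundle or on the shelf, has depth at most $i+1+(2i+1)+i=4i+2$. If $i\ge1$, then $z$ was once part of a loose bundle at level $i-1$, so $w(z)<\theta/2^{i-1}$. This inequality also holds for $i=0$. Hence the depth is at most $6+4\log(\theta/w(z))$.

\emph{The accumulator.} It consists of a \emph{base} bundle, of weight $\theta$ say, and a counter with threshold $\theta$ and weight less than $\theta$. The first bundle inserted becomes the base. A later bundle $z$ goes into the counter if the counter's weight stays below $\theta$. Otherwise we \emph{rebase}: the base, the counter (if nonempty), and $z$ become the children of a new node, which is the new base, and the counter starts afresh. The operation \var{close} returns the base if the counter is empty, and otherwise joins the two under a new node. The first insertion creates no node and each later one creates $O(1)$, which gives the node count.

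Each rebase adds one to the depths and at least doubles the weight of the base. If $z$ entered the counter when the threshold was $\theta$, its final depth is at most
\[ 6+4\log(\theta/w(z))+\log(W/\theta)+1\le7+4\log(W/w(z)). \]
If $z$ was the first bundle or caused a rebase, its final depth is at most $2+\log(W/w(z))$.
\end{proof}

\subsubsection{Put and Get}\label{sec:putget}

Place the processes at the bottom of a complete binary tree of height $h$. Every other vertex $v$ is a server, whose helpers are the $n_v$ processes below it.

\paragraph{Channels.}
Each edge has two upward \emph{channels}, one for puts and one for gets. A channel consists of $O(1)$ message cells and a flag belonging to the sender, and a flag belonging to the receiver. The cells of a process are ordinary words. The channel is \emph{full} if the flags differ and \emph{empty} otherwise. When it is empty, the sender may write a message and then flip its flag, at which point the message is \emph{sent}. When it is full, the receiver may read the message, process it completely, and then flip its own flag, at which point the message is \emph{received}.

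The weak reads of Lemma~\ref{lem:server}(c) suffice here. We interpret the result of reading a flag as a bit. Every write to a flag flips it, so if a read overlaps a write, both bits were the flag's value at some moment of the read. Flag reads are thus atomic. Only the sender can fill a channel and only the receiver can empty it, so no message is written while a step of the receiver reads it. Messages are therefore received in order, without loss or duplication.

A server repeats the following \emph{round}. It examines its four incoming channels and receives from each full one. Then, unless it is the root, it examines its two outgoing channels. On each empty one it sends, in one message, all requests of that kind that it has received and not yet forwarded, if there are any. We describe the messages next.

\paragraph{Combining puts.}
A put message is a bundle, and a process sends a single leaf. A server inserts each bundle it receives into its accumulator, and sends the result of \var{close}. The root instead closes its accumulator as soon as the weight reaches $p$, and pushes the bundle on a linked stack of nodes called the \emph{store}.

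\paragraph{Combining gets.}
A get message $(\gamma,g)$ describes a \emph{group} of $g$ requests with \emph{name} $\gamma$. A process always sends $(1,1)$. A server $v$ other than the root uses the names $1,\dots,2n_v-1$. Every server $v$ has a table with an entry $\var{up}_v[u,\gamma]$ for each child $u$ and each name $\gamma$ of $u$. This makes $2n_v-2$ entries, initially blank. A non-root server also counts the entries that mention each of its own names, and keeps the names with count zero in an array-based stack.

A non-root server $v$ processes $(\gamma,g)$ from $u$ as follows. If it has no open group, it pops a name $\Gamma$ and opens a group of size $\sigma=0$. A name is available because there are more names than entries. It overwrites $\var{up}_v[u,\gamma]$ with the open group's name and size $(\Gamma,\sigma)$, and adds $g$ to $\sigma$. It increments the count of $\Gamma$. It then decrements the count of the overwritten name, if any, and pushes that name if its count is now zero. To forward its gets, it sends $(\Gamma,\sigma)$ and closes the group.

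The root has a current bundle $B$ whose leaves $0,\dots,r-1$ are unassigned, with $r=0$ initially. It processes $(\gamma,g)$ from $u$ as follows.
\begin{itemize}
\item If $g\le r$, it writes $(B,r,\bot,0)$ in the entry for $(u,\gamma)$ and subtracts $g$ from $r$.
\item Otherwise it pops a bundle $B'$ of weight $r'$ from the store, writes $(B,r,B',r')$ in that entry, and replaces $(B,r)$ by $(B',r+r'-g)$.
\end{itemize}
Position $o\in\{0,\dots,g-1\}$ of the group is \emph{assigned} leaf $r-1-o$ of $B$ if $o<r$, and leaf $r+r'-1-o$ of $B'$ otherwise, using the values in the entry. The pool \emph{runs dry} when the root commits a step that tries to pop an empty store. We consider executions only up to that moment.

A round has at most $\rho$ steps, for a constant $\rho$. The procedure \var{drive}$(v)$ makes $2\rho+2$ attempts on $v$, so by Lemma~\ref{lem:server}(b) it contains a complete round of $v$. Figure~\ref{fig:pool} gives the operations. There $v_0$ is the calling process and $v_1,\dots,v_h$ are its ancestors. To \emph{release} a node is to move its blocks to the caller's private pool.

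\begin{figure}[t]
\begin{lstlisting}
void climb() {
  drive(v[1]);
  for j = 1 to h-1 { drive(v[j+1]); drive(v[j]); drive(v[j+1]); } }

void put(batch b) {
  create a leaf pointing to b and send it to v[1];
  climb(); }

batch get() {
  send (1,1) to v[1];
  climb();
  name = 1; o = 0;
  for j = 1 to h-1 { (name, offset) = v[j].up[v[j-1], name]; o += offset; }
  read v[h].up[v[h-1], name] to learn the leaf assigned to position o;
  descend to that leaf using the stored weights, recording the path;
  b = the batch of the leaf; release the leaf;
  for each proper ancestor z of the leaf, from the bottom up {
    c = the number of children of z;
    do { d = z.done; } while (!CAS(&z.done, d, d+1));
    if (d+1 < c) break;
    release z; }
  return b; }
\end{lstlisting}
\caption{Operations of the shared pool}\label{fig:pool}
\end{figure}

\begin{lemma}\label{lem:climb}
When \var{climb} returns, the root has received the caller's request.
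\end{lemma}

\begin{proof}
The caller's channel is empty when the operation starts, since its previous request was received. After the first \var{drive}, $v_1$ has received the new request.

Suppose $v_j$ has received it when iteration $j$ starts, and consider the relevant channel from $v_j$ to $v_{j+1}$. The first call in the iteration contains a round of $v_{j+1}$, so the channel is empty at some moment $\tau$ of that call. The second call contains a round of $v_j$. If $v_j$ sends on the channel between $\tau$ and the end of that round, the request is in that message or an earlier one, because $v_j$ received it before $\tau$. If not, the round finds the channel empty and has nothing to forward, so the request was sent already. In both cases $v_{j+1}$ has received it by the end of the third call.
\end{proof}

Consequently, at most $p$ requests at any time have not yet been received by the root. Every message carries at most $p$ requests, and every bundle in the store has weight in $[p,2p)$. In particular $r'\ge g$ above, so the assigned leaves exist, and no leaf is assigned twice.

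A leaf reaches the store through $h$ accumulators. Let their outputs have weights $W_1,\dots,W_h$, and let $W_0=1$. By Lemma~\ref{lem:acc}, the leaf's depth is at most
\begin{equation}\label{eq:depth}
\sum_{j=1}^{h}\Bigl(7+4\log\frac{W_j}{W_{j-1}}\Bigr)=7h+4\log W_h\le11h+4 .
\end{equation}
The same bound holds for a leaf still on its way, as one sees by closing the accumulator, if any, that contains it.

\begin{lemma}\label{lem:get}
The $g$ members of a group received by the root compute distinct positions in $\{0,\dots,g-1\}$, and each reads the root's entry for that group. No \Get{} accesses a node of its path after that node is released. A node of a bundle taken from the store is released at most once, and it has been released once every leaf below it is assigned to a finished \Get{}.
\end{lemma}

\begin{proof}
Fix a \Get{}. Let $\gamma_j$ be the name of the group that carries it out of $v_j$, and let $e_j=\var{up}_{v_j}[v_{j-1},\gamma_{j-1}]$. We show by induction on $j$ that after $e_j$ is written for this request, it is not rewritten until the \Get{} ends. For $j=1$, the process sends nothing else in that period. If the claim holds for $j<h$, then $e_j$ keeps the count of $\gamma_j$ positive, so no later group of $v_j$ receives this name. Only such a group could cause $e_{j+1}$ to be rewritten.

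By Lemma~\ref{lem:climb}, all these entries are written before the \Get{} reads them, so its reads are correct. A group of size $g$ that joins another at offset $\sigma$ occupies positions $\sigma,\dots,\sigma+g-1$ in it. The sums of offsets therefore number the members of every group from $0$ without repetition.

For the remaining statements, use induction on the height of a node $z$. A leaf is visited and released by its one assigned \Get{}. For internal $z$, each child contributes one increment of \var{z.done}, made by the process that released the child. Node $z$ is released precisely by the process that makes the last increment. By then all descents through $z$ have reached their leaves, and the other incrementing processes have made their final accesses to $z$. A descent reads weights from the parent, so it touches no node off its path. Finally, if all \Get{}s for leaves below $z$ have finished, then all children were released and all increments were made, so $z$ was released.
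\end{proof}

\begin{proof}[Proof of Result~\ref{res:pool}]
The climb and the table lookups take $O(h)$ time. So do the descent and ascent, by~\eqref{eq:depth} and because each \var{done} field is incremented at most five times. This proves Property~\ref{it:time}. Property~\ref{it:safe} follows from Lemma~\ref{lem:get}. The only writes to blocks fill in new nodes, increment \var{done} in unreleased nodes, or return the blocks of a node to a private pool.

Server $v$ has $O(n_v)$ cells and so takes $O(n_v)$ words. These sum to $O(p)$ on each of the $h$ levels. Each process also uses $O(h)$ local words. Every CAS acts on a pointer to a record or on an integer at most $5$.

When the pool runs dry, the store is empty and $r<g\le p$. The batches it holds are of four kinds:
\begin{itemize}
\item at most $p$ that the root has not received,
\item fewer than $p$ in the root's accumulator,
\item fewer than $p$ that are unassigned in $B$, and
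\item at most $p$ that are assigned to unfinished \Get{}s.
\end{itemize}
Each process may be building or dismantling $O(1)$ nodes. By Lemmas~\ref{lem:acc} and~\ref{lem:get}, every other node lies on the path to the leaf of one of these batches. By~\eqref{eq:depth}, there are at most $4p(11h+5)$ such nodes. This proves Property~\ref{it:dry}.
\end{proof}

\subsection{Private Pools}\label{sec:private}

Let $a=\Theta(\log p)$ be an integer that bounds the number of blocks one \Put{} or \Get{} takes from or adds to its caller's private pool, and set $\ell=4a$. A private pool is a linked stack of blocks together with its size.

A process keeps this size in range by running at most one \emph{job} at a time. A \emph{refill} calls \Get{} and pushes the $\ell$ blocks of the batch on the private pool. A \emph{spill} pops $\ell$ blocks, links them into a batch, and calls \Put{}. A job takes $O(\ell)$ instructions, so it can be run in at most $\ell/4$ \emph{slices} of $O(1)$ instructions each, without splitting a push or pop. Each \alloc{} or \myfree{} runs one slice, as shown in Figure~\ref{fig:private}. To the shared pool, the gap between slices is an ordinary delay of the caller.

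\begin{figure}[t]
\begin{lstlisting}
thread_local stack<block> mine;

block* allocate()   { b = mine.pop(); maintain(); return b; }
void free(block* b) { mine.push(b); maintain(); }

void maintain() {
  if (no job is in progress) {
    if (mine.size < @$2\ell$@) start a refill;
    else if (mine.size > @$4\ell$@) start a spill; }
  if (a job is in progress) run one slice of it; }
\end{lstlisting}
\caption{Allocate and free}\label{fig:private}
\end{figure}

The slack $H$ chosen below exceeds $3\ell p$, and nothing is required when $m\le H$. To initialize, give each process $3\ell$ blocks and let one process run \myfree{} on all the others. By the size bounds below this causes no refill, so the pool does not run dry during initialization.

\begin{proof}[Proof of Result~\ref{res:alloc}]
Result~\ref{res:pool} applies until a process tries to pop an empty private pool or the shared pool runs dry. We show that neither event can be the first to happen.

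Between operations, a process with no job in progress has between $2\ell$ and $4\ell$ blocks. This is true initially, and it implies that a refill starts at size $2\ell-1$ and a spill at size $4\ell+1$. Apart from the batch itself, the size changes by at most $\ell/2$ during a job: at most $\ell/4$ from user operations and at most $a=\ell/4$ from nodes. Either job therefore ends with a size in $[5\ell/2-1,\,7\ell/2+1]\subseteq[2\ell,4\ell]$. Throughout the job the size stays in $[\ell,5\ell]$, so the private pool is never empty.

At every moment, each block is in exactly one place. It is with the user, in a private pool, in a batch that a job is assembling or unpacking, in a batch held by the shared pool, or in a node. Here a block is with the user from the pop in \alloc{} to the push in \myfree{}, so the number of such blocks is at most the load. If the shared pool runs dry, Property~\ref{it:dry} bounds the number of all other blocks by
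\[ H_0=5\ell p+\ell p+4\ell p+O(p\log p)=O(p\log p). \]
The load is then at least $m-H_0$. With slack $H=H_0+1$, the pool never runs dry.

Linearize \alloc{} at its pop and \myfree{} at its push. The live blocks are then exactly those with the user, so every \alloc{} returns the address of an available block. Each operation takes $O(1)$ time. The private pools add $O(p)$ words of metadata and use no CAS.
\end{proof}

\subsection{Trading Time for Slack}

\begin{proof}[Proof of Result~\ref{res:trade}]
Set $\ell=4\lceil(\log p)/T\rceil$ and run each job in at most $\ell/4$ slices of $O(T)$ instructions. Instead of building nodes from the user's blocks, obtain them from a separate instance of Result~\ref{res:alloc}, whose blocks are node-sized pieces of metadata. The preceding proof applies, but no user block is now part of a node. The slack is thus at most $10\ell p+1=O((p\log p)/T)$.

It remains to size the separate instance. By Lemma~\ref{lem:acc} and induction up the tree, an intact bundle or accumulator of weight $W$ has $W+O(W-1)$ nodes. There are at most $m/\ell$ batches, so these structures and the store use $O(m/\ell)$ nodes. In bundles already popped from the store, every remaining node lies on the path to one of fewer than $2p$ unassigned leaves or at most $p$ leaves of unfinished \Get{}s. By~\eqref{eq:depth}, these paths have $O(p\log p)$ nodes. Adding $O(1)$ nodes per process and the overhead of the instance itself gives $O(m/\ell+p\log p)$ words.
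\end{proof}

\section{Lower Bound}\label{sec:lower}

We ask the processes together for more blocks than remain. If operations are fast and the slack is small, no two processes can tell this execution from one in which few processes run and the load is permitted. Then all of them must succeed, which is impossible.

Fix a configuration $K$ and a deterministic program for each process. Define an execution $E$ from $K$ in \emph{rounds}, following~\cite{jayanti}. In each round, every process that has a next instruction executes it. Call a CAS \emph{armed} if its expected value equals the word's value at the start of the round and its new value is different. A round is ordered as follows.
\begin{enumerate}
\item First come local instructions, reads, and unarmed CASes. None changes shared memory.
\item Next come the armed CASes. On each word, the first succeeds and the others fail.
\item Last come the writes.
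\end{enumerate}
An \emph{update} is a write or a successful armed CAS. Each instruction \emph{depends} on the preceding instruction of its process in $E$. A read or CAS also depends on the latest earlier update to its word in $E$, if there is one. The \emph{past} of an instruction is the smallest set that contains it and is closed under dependence.

\begin{lemma}\label{lem:past}
The past of an instruction in round $t$ involves at most $3^t$ processes. Any union of pasts, run from $K$ in the order of $E$, is an execution in which every instruction has the same response as in $E$.
\end{lemma}

\begin{proof}
For the first statement, use induction on $t$. The process itself and the past of its preceding instruction account for at most $3^{t-1}$ processes. An update from an earlier round accounts for at most $3^{t-1}$ more. The only instruction that can depend on an update of the same round is a failed armed CAS. It depends on the successful armed CAS on its word, whose past involves at most $2\cdot3^{t-1}$ processes. The total is at most $3^t$.

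For the second statement, use induction along the shorter execution. A process has seen the same responses so far, so it issues the same instruction. Earlier updates have written the same values as in $E$. Earlier non-updates have changed no shared word, because such a CAS either fails or has equal expected and new values. If the instruction is a read or CAS, the latest update to its word in $E$ is included, or there is none. It therefore finds the same value as in $E$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:lower}]
Let one process complete $m-H-p$ allocations alone, and let $K$ be the resulting configuration. Exactly $H+p$ blocks are available in $K$. Put $q=\lfloor H/p\rfloor+2$, so that $pq>H+p$. Give every process the program that calls \alloc{} $q$ times, and run $E$ for $qT$ rounds. The load in $E$ may exceed $m-H$, so we assume nothing about its outcome. A process left without a valid next instruction simply stops.

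Suppose that $6^{qT}\le p$. Take any two processes $i\ne j$, and let $E_{ij}$ be the union of the pasts of their last instructions. By Lemma~\ref{lem:past}, $E_{ij}$ is an execution from $K$ in which $i$ and $j$ behave exactly as in $E$. The number of allocations invoked in it is at most
\[ 2q\cdot3^{qT}\le6^{qT}\le p . \]
Its load therefore never exceeds $m-H$, and the allocator's guarantees apply to it.

It follows that neither $i$ nor $j$ stops early, and that each completes its $q$ allocations within its $qT$ instructions. The $2q$ blocks they obtain are distinct and were available in $K$. They obtain the same blocks in $E$. Since this holds for every pair, $E$ hands out $pq>H+p$ distinct blocks that were available in $K$, a contradiction. Hence $qT>\log_6p$, and the result follows from $q\le H/p+2$.
\end{proof}

\section{Conclusion}

For deterministic allocators built from read, write, and CAS, on large enough pools of blocks with at least two words, constant worst-case time costs $\Theta(p\log p)$ blocks of slack. Our lower bound concerns slack and does not show that $\Theta(p\log p)$ words of metadata are necessary. It also does not cover fetch-and-add, or expected or amortized time. We leave open whether the whole tradeoff of Result~\ref{res:trade} can be attained with metadata independent of $m$.

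\end{document}
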